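# Continuous Birkhoff Decompositions in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on permutations can be extended to doubly stochastic matrices by averaging it over a Birkhoff decomposition. Nerem, Luo, Rafiey and Wang constructed a decomposition whose coefficients depend continuously on the matrix, computed it in $O(n^5)$ time, and asked for a faster method. We construct a continuous, piecewise linear decomposition with at most $(n-1)^2+1$ terms that can be computed in almost-linear time. For a matrix with $m$ non-zero entries and a $b$-bit common denominator, all coefficients are found exactly in expected time $m^{1+o(1)}b^{O(1)}$. Each permutation can then be read off in $O(n)$ time. When $b=n^{o(1)}$, this gives $n^{2+o(1)}$ time for the coefficients and $O(n^3)$ time for the explicit list of permutations, which is optimal. To our knowledge these bounds are new even without continuity. The resulting extension has lossless rounding, and its gradient costs a nearly linear number of further operations. We also compute the original decomposition of Nerem et al. in $O(n^4)$ operations for every identifying score matrix. For a random score matrix, with high probability, $O(n^3\log n)$ operations suffice on all real inputs at once.

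## 1 Introduction

Quadratic assignment, the traveling salesperson problem and many ordering problems ask for the minimum of a function $f$ on the set $\mathcal P_n$ of $n\times n$ permutation matrices. To apply gradient methods, one extends $f$ to the polytope $\mathcal D_n$ of doubly stochastic matrices. Any rule that writes each $A\in\mathcal D_n$ as a convex combination $A=\sum_P\alpha_P(A)P$ gives such an extension:
$$F(A)=\sum_{P\in\mathcal P_n}\alpha_P(A)f(P).\tag{1}$$
Some permutation in the combination has value at most $F(A)$, so rounding loses nothing.

The rule should be continuous, use few permutations, and be cheap, since an optimizer calls it at every iteration. Nerem, Luo, Rafiey and Wang [14] achieved the first two goals with an $O(n^5)$ algorithm. Because of this cost, their experiments keep only the first few terms of the decomposition. They leave the improvement of the running time as an open problem.

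### 1.1 Our work

**Splitting instead of peeling.** The algorithm of [14] removes one permutation at a time. Writing down $\Theta(n^2)$ permutations in this way takes cubic time, however fast each is found. We instead split the matrix in two by a linear program, and recurse. A split is continuous and does not increase the total dimension of the pieces. It also separates permutations of high score from those of low score. With random scores, $O(\log^2 n)$ levels of splits reduce every piece to a single permutation with high probability.

**Almost-linear time.** A piece of dimension $r$ can be stored as a graph with at most $6r$ edges. All pieces on one level therefore have total size $O(m)$, and they can be split by minimum-cost flow computations. This gives our main result, Theorem 2.6.

**The score-induced decomposition.** The time bound in Theorem 2.6 depends on the precision of the input, and it is an expectation over a seed chosen independently of the input. Theorem 2.8 has neither restriction. It computes exactly the decomposition of [14], in the same cost model.

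| Result | Continuous | Time for a dense matrix |
|---|---|---|
| Goel, Kapralov, Khanna [8] | no | $O(n^3\log^2 n)$ expected |
| Nerem et al. [14] | yes | $O(n^5)$ |
| Theorem 2.8 (same output as [14]) | yes | $O(n^4)$; $O(n^3\log n)$ for random scores |
| Theorem 2.6, all permutations listed | yes | $O(n^3)$ expected |
| Theorem 2.6, permutations on demand | yes | $n^{2+o(1)}$ expected |

The first three rows count arithmetic operations and comparisons. The last two are word-RAM bounds for inputs of precision $b=n^{o(1)}$.

The paper makes three **contributions**:

- A decomposition with properties (i)–(iv) of [14, Thm. 2.4], computed in almost-linear time and listed in optimal time.
- An algorithm for the gradient of the associated extension that uses $O(m\log^2 n)$ further operations in expectation.
- An algorithm for the decomposition of [14] that is within a logarithmic factor of optimal for random scores.

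### 1.2 Related work

**Extensions from decompositions.** The closest work is [14]. Karalias et al. [10] give almost everywhere (a.e.) differentiable decompositions for polytopes with an optimization oracle, again finding one vertex at a time. Later work lowers the cost by using Frank–Wolfe approximations [15] or parallel oracle calls [17] in place of an exact decomposition.

**Fast Birkhoff decomposition.** Without continuity, the best earlier bounds we know are $O(mn\log^2 n)$ expected time [8] and $O(mnb)$ time through the edge-coloring algorithm of Gabow and Kariv [6]; see [9]. Divide and conquer is the basis of [6]. Repairing the previous matching instead of recomputing it is standard [9], and our $O(n^4)$ bound is the weighted version of that idea. The new part of Theorem 2.8 is the near-cubic bound.

**Tools.** We use almost-linear minimum-cost flow [2, 3] as a black box. The argument that doubles the girth in each round is due to Fenner, Gurjar and Thierauf [4]. They use it to isolate one matching, and we apply it to all pieces of a decomposition at once. To break ties we use the isolation lemma [13], in the form that Gamarnik, Shah and Wei [7] gave for flows. Our split is a conic analogue of the diagonal map of a polytope [12]. Contracting vertices of degree two is classical in matching theory [11].

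## 2 Bisection Birkhoff Extension

This section defines the decomposition and states the results. All proofs are in Appendix A.

### 2.1 Preliminaries

Let $n\ge2$. We identify matrix positions with the edges of the complete bipartite graph on rows and columns.

Let $H$ be a non-empty bipartite multigraph with equal sides. A vector $x\in\mathbb R^{E(H)}$ is *regular* if its sum over the edges at a vertex is the same for every vertex. This common sum is its *mass* $t(x)$. The regular vectors form a linear space $L(H)$. We use the following standard fact, proved by removing leaves from a spanning tree.

> **(∗)** On a connected bipartite multigraph, prescribed vertex sums are attained by some edge vector if and only if their totals on the two sides agree. On a forest that vector is unique, and it is integral if the sums are.

Consequently, if $H$ has $\kappa$ components and carries a regular vector of non-zero mass, then
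$$\dim L(H)=|E(H)|-|V(H)|+\kappa+1.\tag{2}$$

Let $\mathcal L_n$ be the space of regular $n\times n$ matrices and $\mathcal C_n$ the cone of non-negative ones. For $B\in\mathcal C_n$ we write:

- $E(B)$ for the support of $B$;
- $\mathcal P(B)$ for the set of permutation matrices supported in $E(B)$;
- $L(B)$ for the space of regular matrices supported in $E(B)$, and $r(B)=\dim L(B)$.

Thus $r(B)\le\min\{|E(B)|,(n-1)^2+1\}$. By Birkhoff's theorem [1], $B$ is a non-negative combination of $\mathcal P(B)$.

A map on a polyhedral cone is *piecewise linear* if the domain is covered by finitely many closed polyhedral cones on each of which the map is linear. Such maps are Lipschitz and a.e. differentiable, and they are closed under sums and composition.

To *peel* $P$ from $B$ is to record the coefficient $\alpha=\min\{B(i,j):P(i,j)=1\}$ and replace $B$ by $B-\alpha P$. A matrix $S$ is *identifying* if the scores $\langle S,P\rangle$ of all permutations are distinct. An example is $S_0(i,j)=2^{i+nj}$. The *$S$-induced decomposition* peels all permutations in order of decreasing score.

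**Theorem 2.1** ([14, Thms. 2.4 and 2.7]). *Let $S$ be identifying. The coefficients of the $S$-induced decomposition of $A\in\mathcal D_n$ (i) are Lipschitz in $A$, (ii) are non-negative with sum 1, and (iii) satisfy $A=\sum_P\alpha_PP$. Also, (iv) at most $n^2-n+1$ of them are non-zero. The non-zero terms are obtained in $O(n^5)$ time by repeatedly peeling the highest-scoring member of $\mathcal P(B)$ from the remainder $B$.*

The appendix of [14] sharpens the count in (iv) to $(n-1)^2+1$.

**Theorem 2.2** ([2, Thm. 1.1]). *Consider a graph with $s$ edges whose demands, capacities and costs are integers of absolute value at most $U$. An exact minimum-cost flow can be computed deterministically in time $s^{1+o(1)}\log^{O(1)}U$.*

### 2.2 A continuous decomposition in almost-linear time

**Definition 2.3** (Split). For $B\in\mathcal C_n$, let $Q(B)=\{X\in\mathcal L_n:0\le X\le B\}$. Given a linear functional $c$, let $B^+$ be the lexicographically largest maximizer of $c$ on $Q(B)$, and let $B^-=B-B^+$. The pair $(B^+,B^-)$ is the *split of $B$ by $c$*.

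The mass of $B^+$ is not prescribed. This freedom is what gives parts (b) and (c) of the next lemma.

**Lemma 2.4.** *Fix $c$.*

*(a) The maps $B\mapsto B^\pm$ are piecewise linear on $\mathcal C_n$.*

*(b) $L(B^+)$ and $L(B^-)$ are subspaces of $L(B)$ that meet only in $0$. In particular, $r(B^+)+r(B^-)\le r(B)$.*

*(c) $c(P)\ge0$ for all $P\in\mathcal P(B^+)$, and $c(P)\le0$ for all $P\in\mathcal P(B^-)$.*

Part (c) lets us run a binary search on scores. Let $\gamma$ be a large absolute integer constant, fixed in Appendix A.5, and put
$$N=n^\gamma,\qquad R=\lceil\log_2n\rceil,\qquad J=\lceil\log_2(nN)\rceil,\qquad K=RJ=O(\log^2n).$$
A *seed* consists of $n\times n$ matrices $S_k$ and $T_{k,\ell}$, for $1\le k\le R$ and $0\le\ell<J$, with entries in $\{0,\dots,N-1\}$. One seed is used for all inputs. We also fix a permutation $P^*$, which may be a known good solution.

**Definition 2.5.** The *bisection decomposition* of $A\in\mathcal D_n$ is the output of Algorithm 1. We write $\alpha_P(A)$ for the total coefficient of $P$.

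> **Algorithm 1** (Bisection decomposition)
>
> 1. Peel $P^*$ from $A$. The remainder is the initial *piece*.
> 2. For each *round* $k=1,\dots,R$, give every piece the label $0$. Then, for each *level* $\ell=J-1,\dots,0$, process every current piece $B$ as follows, where $a$ is its label.
>    - Put $\lambda=a+2^\ell$, and split $B$ by
>    $$c(X)=2^J\big(2\langle S_k,X\rangle-(2\lambda-1)\,t(X)\big)+\langle T_{k,\ell},X\rangle.\tag{3}$$
>    - Replace $B$ by $B^+$ with label $\lambda$ and $B^-$ with label $a$.
> 3. Take the $S_0$-induced decomposition of every final piece. Return these terms and the term from step 1.

Step 3 and the lexicographic rule in Definition 2.3 make the construction valid for every seed. For a fixed input and a random seed they are rarely needed.

**Theorem 2.6** (Main theorem). *For every seed and every $P^*$, the bisection decomposition has the following properties.*

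*(i) Each $\alpha_P$ is piecewise linear, and hence Lipschitz and a.e. differentiable on $\mathcal D_n$.*

*(ii) The coefficients are non-negative and sum to 1.*

*(iii) $A=\sum_P\alpha_P(A)P$.*

*(iv) The permutations with non-zero coefficients are linearly independent. Their number $M$ satisfies $M\le r(A)\le(n-1)^2+1$.*

*Suppose that $A$ is given by its $m$ non-zero entries, over a common denominator less than $2^b$.*

*(v) There is an algorithm that outputs the $M$ non-zero coefficients exactly, together with a data structure that returns the permutation of any term in $O(n)$ time. It is correct and runs in polynomial time for every seed. For each fixed $A$ and $P^*$, its expected running time over a uniformly random seed is $m^{1+o(1)}b^{O(1)}$.*

The full list of terms therefore takes expected time $m^{1+o(1)}b^{O(1)}+O(nM)$. This is $O(n^3)$ when $b=n^{o(1)}$. No algorithm that writes out each permutation can do better.

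**Claim 2.7.** *Almost every $A\in\mathcal D_n$ needs at least $(n-1)^2+1$ terms in any Birkhoff decomposition. For $n\ge3$, some $A\in\mathcal D_n$ with common denominator less than $n^2$ needs at least $\lfloor(n-1)/2\rfloor^2$ terms.*

### 2.3 Properties of the extension

Let $F$ be the extension (1) given by the bisection decomposition. Let $\mathrm{round}(A)$ minimize $f$ among the permutations with $\alpha_P(A)>0$. The rounding guarantees of [14] carry over.

**Property 1.** *$F$ is Lipschitz, a.e. differentiable, and equal to $f$ on $\mathcal P_n$. For every $A\in\mathcal D_n$,*
$$\min_Pf(P)\le f(\mathrm{round}(A))\le F(A).$$
*In particular, $\min F=\min f$. If $P^*\in\mathcal P(A)$, for example if $A$ is positive, then also $f(\mathrm{round}(A))\le f(P^*)$.*

The gradient can be found without differentiating through the flow solver.

**Property 2.** *Suppose the algorithm of Theorem 2.6 has been run on $A$, and the $M$ values $f(P)$ are given. In an expected $O(m\log^2n)$ further arithmetic operations, one can find a matrix $G$ supported in $E(A)$ with $\langle G,P\rangle=f(P)$ for all $M$ terms. If $M=(n-1)^2+1$, as holds for almost every $A$, then $F(A')=\langle G,A'\rangle$ for all $A'\in\mathcal D_n$ near $A$.*

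### 2.4 Faster score-induced decomposition

Here arithmetic operations and comparisons have unit cost, as in the $O(n^5)$ bound of [14].

**Theorem 2.8.** *There is a deterministic algorithm that computes the $S$-induced decomposition in $O(n^4)$ operations, for every identifying $S$ and every $A\in\mathcal D_n$.*

*Suppose the entries of $S$ are independent random variables in $[0,1]$ with densities bounded by $\phi$. Then, with probability at least $1-n^{-n}$, the same algorithm uses $O(\phi n^3\log n)$ operations on all $A\in\mathcal D_n$ simultaneously.*

Such a random $S$ is identifying almost surely [14, Claim 2.8]. The input may depend on $S$, as it does during gradient-based optimization. To rank a given $P^*$ first, take $S=(P^*+Y)/2$ with $Y$ uniform in $[0,1]^{n\times n}$. Then $P^*$ selects the largest entry in every row, and $\phi=2$.

## 3 Concluding remarks

For inputs of precision $n^{o(1)}$, a continuous Birkhoff decomposition can be listed in the same worst-case order of time as any other. Apart from logarithms, the factor $m^{o(1)}$ in Theorem 2.6 comes only from the flow solver. A near-linear solver, such as the one announced in [18], would make this factor polylogarithmic. We do not rely on that result.

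Our results are asymptotic, and we report no experiments. The time to evaluate $f$ on the $M$ permutations is additional, and we prove no quantitative bound on the Lipschitz constant. We do not know whether the almost-linear bound can be made deterministic or independent of the precision.

## A Deferred Proofs

### A.1 Splits and validity of the decomposition

For non-negative $\beta\in L(H)$, write $Q(\beta)=\{x\in L(H):0\le x\le\beta\}$. The *alternating vector* of a cycle takes the values $+1$ and $-1$ in turn along the cycle, and $0$ elsewhere. It is regular of mass zero. Two parallel edges count as a cycle.

**Lemma A.1.** *Let $H$ have at most $n$ vertices on each side, and let $x$ be a vertex of $Q(\beta)$. Let $W$ be the spanning subgraph formed by the edges with $0<x_e<\beta_e$.*

*(a) No non-zero regular vector is supported on $W$.*

*(b) $W$ is a forest, and some component of $W$ has unequal sides.*

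*(c) If $\beta$ is integral, then $px$ is integral for some integer $1\le p\le n$.*

*Proof.* (a) Such a vector $z$ would give $x\pm\varepsilon z\in Q(\beta)$ for small $\varepsilon>0$, so $x$ would not be a vertex.

(b) The alternating vector of a cycle in $W$ would contradict (a). If all components had equal sides, (∗) would give a vector on $W$ with every vertex sum equal to 1. This also contradicts (a).

(c) Take a component whose sides differ in size by $p\ge1$. Add the vertex sums of $x$ over its rows and subtract those over its columns. The result is $\pm p\,t(x)$. Each edge of $W$ cancels or does not occur, and $x$ is integral outside $W$. So $p\,t(x)$ is an integer. The restriction of $px$ to $W$ then has integer vertex sums, and it is integral by (∗). ∎

*Proof of Lemma 2.4.* (a) For $Z\in\mathcal L_n$, write $Z\succ0$ if the first non-zero entry of $(c(Z),Z(1,1),\dots,Z(n,n))$ is positive. A point $X\in Q(B)$ equals $B^+$ if and only if there is no $Z\succ0$ with
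$$Z_e\ge0\ \text{ whenever }X_e=0,\qquad Z_e\le0\ \text{ whenever }X_e=B_e.$$
Indeed, such a $Z$ gives the better point $X+\varepsilon Z$, and a better point $X'$ gives $Z=X'-X$.

This criterion depends only on which inequalities are tight, and it remains true when more become tight. Hence the graph of $B\mapsto B^+$ is a union of faces of the polyhedral cone $\{(B,X):X\in\mathcal C_n,\ B-X\in\mathcal C_n\}$.

The projection $(B,X)\mapsto B$ is injective on each of these faces. Every vector in the span of a face is a difference of two of its points, so the projection is injective on the span too. Thus $B\mapsto B^+$ is linear on each projected face. These finitely many closed polyhedral cones cover $\mathcal C_n$.

(b) The point $B^+$ is a vertex of $Q(B)$. A matrix in both subspaces is supported where $0<B^+_e<B_e$. By Lemma A.1(a) it is zero.

(c) If $P\in\mathcal P(B^+)$, then $B^+-\varepsilon P\in Q(B)$ for small $\varepsilon>0$, so $c(P)\ge0$. If $P\in\mathcal P(B^-)$, use $B^++\varepsilon P$. ∎

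*Proof of Theorem 2.6(i)–(iv).* Keep the zero pieces, so that step 2 builds a complete binary tree of depth $K$. The functional used at a node depends only on the seed and on the position of the node. Splitting and peeling are piecewise linear. Each $\alpha_P$ is therefore a finite sum of compositions of piecewise linear maps on $\mathcal C_n$, which proves (i).

Splits preserve the sum of the pieces. By Theorem 2.1 and scaling, step 3 writes each piece as a non-negative combination of permutations. This proves (iii), and taking masses gives (ii).

Suppose that peeling $P$ from $B$ gives a positive coefficient and leaves $B'$. Then $L(B')\subseteq L(B)$ and $P\in L(B)\setminus L(B')$, because $B'$ vanishes on an edge of $P$. Combine this with Lemma 2.4(b) and induct from the leaves. The terms descending from any piece $B$ are then linearly independent elements of $L(B)$. The same argument covers step 1, which proves (iv). ∎

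By Lemma 2.4(b), the pieces on any one level satisfy
$$\sum_Br(B)\le r(A)\le m\le n^2.\tag{4}$$
In particular, each level has at most $n^2$ non-zero pieces. From now on zero pieces are discarded.

### A.2 Random seeds

Call a seed *good* for $(A,P^*)$ if two conditions hold: in every split, $c$ has a unique maximizer on $Q(B)$; and every final piece has $r(B)=1$.

**Lemma A.2.** *For fixed $A$ and $P^*$, a uniformly random seed is good with probability at least $1-18Kn^6/N$.*

*Proof.* **Uniqueness** (following [7, 13]). The pieces and labels entering level $\ell$ of round $k$ do not depend on $T=T_{k,\ell}$. Condition on the rest of the seed and fix one such piece $B$.

Call one of the $2n^2$ inequalities defining $Q(B)$ *ambiguous* if it is tight at one maximizer and not at another. If the maximizer is not unique, there are two optimal vertices. Distinct vertices have different sets of tight inequalities, so some inequality is ambiguous.

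Fix an edge $e$ and all entries of $T$ other than $T_e$. Let $X$ be optimal for $T_e=\theta$, and let $X'$ be optimal for $T_e=\theta'>\theta$. Adding the two optimality inequalities gives $X_e\le X'_e$. If the inequality $X_e\ge0$ were ambiguous for both values, we could choose $X_e>0=X'_e$, a contradiction. For the upper inequality we could likewise choose $X_e=B_e>X'_e$.

Each inequality is therefore ambiguous with probability at most $1/N$. Summing over inequalities, pieces and levels, uniqueness fails with probability at most $2Kn^4/N$.

**Scores become constant.** Every permutation has $S_k$-score and $T_{k,\ell}$-score in $[0,2^J)$. By (3), $c(P)>0$ if $\langle S_k,P\rangle\ge\lambda$, and $c(P)<0$ otherwise. Apply Lemma 2.4(c) and induct on the levels. After level $\ell$ of round $k$, a piece $B$ with label $a$ has $\langle S_k,P\rangle\in[a,a+2^\ell)$ for all $P\in\mathcal P(B)$.

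At the end of the round all these scores equal $a$. By Birkhoff's theorem, $\langle S_k,X\rangle=a\,t(X)$ for all non-negative $X\in L(B)$. Let $Z$ be the alternating vector of a cycle in $E(B)$. Taking $X=B$ and $X=B+\varepsilon Z$ gives
$$\langle S_k,Z\rangle=0.\tag{5}$$

**The girth doubles** (following [4]). Suppose that at the start of round $k$ no piece has a cycle of length at most $2^k$ in its support. This holds for $k=1$.

Within one piece, two vertices are then joined by at most one path of length at most $2^{k-1}$. A cycle of length at most $2^{k+1}$ can be cut into four such paths, so it is determined by a list of four vertices. All pieces together thus contain at most $n^2(2n)^4$ such cycles.

These cycles do not depend on $S_k$, so each satisfies (5) with probability at most $1/N$. Supports only shrink. Hence, except with probability $16n^6/N$, no cycle of length at most $2^{k+1}$ survives the round.

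If all $R$ rounds succeed, the final supports are forests, since $2^{R+1}\ge2n$. Then $r(B)=1$ by (2). The total failure probability is at most $(2Kn^4+16Rn^6)/N$. ∎

### A.3 Compressing a piece

A *model* of a non-zero $B\in\mathcal C_n$ is a bipartite multigraph $H$ with a linear bijection $\Phi:L(H)\to L(B)$ such that:

- $\Phi$ preserves mass;
- $\Phi(x)\ge0$ if and only if $x\ge0$;
- $\beta=\Phi^{-1}(B)$ is positive on every edge.

Then $\Phi$ maps $Q(\beta)$ onto $Q(B)$. The support of $B$, with the identity map, is a model.

Models pass to children. If $0\ne x\in Q(\beta)$, deleting the edges with $x_e=0$ gives a model of $\Phi(x)$. Indeed, $z\in L(H)$ vanishes on these edges exactly when $x\pm\varepsilon z\ge0$ for small $\varepsilon$. This is equivalent to $\Phi(x)\pm\varepsilon\Phi(z)\ge0$, and so to $\Phi(z)\in L(\Phi(x))$.

We store a linear functional on a model in the form $\langle w,x\rangle+w_0t(x)$. Two rules shrink a model.

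**Rule 1.** If an edge $e$ is a whole component, and is not the only edge of $H$, delete it and its ends. Add $w_e$ to $w_0$.

**Rule 2.** If $e_1=uv'$, $e_2=v'u'$ and $e_3=u'v$ are distinct edges, and $u'$ and $v'$ have degree two, delete $u'$ and $v'$ and insert a new edge $e=uv$. Set $w_e=w_{e_1}-w_{e_2}+w_{e_3}$, and add $w_{e_2}$ to $w_0$.

In Rule 2 the degree condition forces $u\ne u'$ and $v\ne v'$. A regular vector on the smaller graph corresponds to exactly one on the larger graph. For Rule 1 the correspondence is $x_e=t(x)$. For Rule 2 it is
$$x_{e_1}=x_{e_3}=x_e,\qquad x_{e_2}=t(x)-x_e.$$
Both correspondences preserve mass and the value of the functional. They preserve non-negativity in both directions, since $x\ge0$ implies $0\le x_e\le t(x)$. So each rule produces a model of the same piece.

**Lemma A.3.** *A model with $s$ edges can be reduced until neither rule applies using $O(s)$ operations, plus $O(s)$ for each stored functional. The reduced model of $B$ has at most $6r(B)$ edges. It is a single edge if and only if $r(B)=1$.*

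*Proof.* Neither rule changes the degree of a surviving vertex. It therefore suffices to examine each original edge and each new edge once, as a candidate for $e$ in Rule 1 or for $e_2$ in Rule 2. Each application removes two vertices, so there are $O(s)$ applications.

A single edge has $r(B)=1$. Suppose the reduced graph has more than one edge. At a vertex of degree one, the incident edge has $\beta_e=t(\beta)$. Since $\beta$ is positive, this edge is a whole component and Rule 1 would apply. So all degrees are at least two. The graph then has a cycle, and $r(B)\ge2$ by (2).

Consider a component with $s'$ edges and $\nu'$ vertices. If one of its edges has both ends of degree two, then it is a pair of parallel edges, because Rule 2 does not apply. Otherwise every edge has an end of degree at least three, and
$$s'\le\sum_{\deg v\ge3}\deg v\le3\sum_v(\deg v-2)=6(s'-\nu').$$
In both cases $s'\le6(s'-\nu'+1)$. Sum over the components and use (2). ∎

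### A.4 Computing a split

**Lemma A.4.** *Let $H$ have $s$ edges and at most $n$ vertices on each side. Let $\beta\in L(H)$ be positive and integral, and let $c(x)=\langle w,x\rangle+w_0t(x)$ have integer coefficients. Suppose that $n$ and all these integers have absolute value at most $U$. In time $s^{1+o(1)}\log^{O(1)}U$, one can decide whether $c$ has a unique maximizer on $Q(\beta)$, and find it if so.*

*Proof.* For $0\le\tau\le t(\beta)$, let
$$\psi(\tau)=\max\{c(x):x\in Q(\beta),\ t(x)=\tau\}.$$
This problem is feasible, since it admits a multiple of $\beta$. It is a minimum-cost flow problem in which each row supplies $\tau$, each column demands $\tau$, and edge $e$ has capacity $\beta_e$ and cost $-w_e$. We evaluate $\psi$ only at rationals with denominator at most $4n^3$. After scaling, each evaluation is one call to Theorem 2.2.

**Finding the mass.** The function $\psi$ is concave. Its breakpoints and endpoints are masses of vertices of $Q(\beta)$. By Lemma A.1(c) they are fractions with denominator at most $n$. Distinct fractions of this kind differ by at least $1/n^2$.

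Put $\eta=1/(4n^2)$. By binary search on the sign of $\psi(\tau+\eta)-\psi(\tau)$, find a point $\hat\tau$ that maximizes $\psi$ among the multiples of $\eta$. This takes $O(\log(sU))$ evaluations. If $\psi$ has a unique maximizer, it lies within $\eta$ of $\hat\tau$.

At most one fraction $\tau^*$ with denominator at most $n$ lies within $\eta$ of $\hat\tau$. Continued fractions find it, or show that there is none, in time polynomial in the bit length [16, Ch. 6]. If there is none, report a tie.

Otherwise $\tau^*$ lies in the domain of $\psi$, and no other breakpoint is within $\eta$ of it. So $\tau^*$ is the unique maximizer of $\psi$ exactly when $\psi(\tau^*\pm\eta)<\psi(\tau^*)$ at those of the two points that lie in the domain. Test this, and report a tie if it fails.

**Finding the vector.** Compute an optimal $x$ of mass $\tau^*$, and let $W=\{e:0<x_e<\beta_e\}$. If $W$ contains a cycle, then $x$ can move in both directions along its alternating vector. In that case the optimum is not unique, and we report a tie.

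Suppose $W$ is a forest. Put $z_e=1$ where $x_e=0$, put $z_e=-1$ where $x_e=\beta_e$, and put $z_e=0$ on $W$. We claim that $x$ is the unique optimum of mass $\tau^*$ if and only if it also maximizes $w'=(2n+1)w+z$ at that mass. One more flow computation tests this condition.

First suppose $x$ maximizes $w'$, and let $x'$ be any optimum for $w$. Then
$$\sum_{e\notin W}|x'_e-x_e|=\langle z,x'-x\rangle\le0.$$
So $x'$ agrees with $x$ outside the forest $W$, and $x'=x$ by (∗).

Conversely, suppose $x$ is the unique optimum for $w$. Let $y$ be the alternating vector of a cycle, with $x+\varepsilon y$ feasible for small $\varepsilon>0$. Then $\langle w,y\rangle\le-1$ and $\langle z,y\rangle\le2n$, so $\langle w',y\rangle<0$. A flow with no improving cycle is optimal, so $x$ maximizes $w'$. ∎

### A.5 Running time

*Proof of Theorem 2.6(v).* By Lemma A.1(c), a split multiplies the common denominator of a piece by at most $n$. Every piece therefore has a common denominator of $b+O(\log^3n)$ bits.

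**A slow algorithm.** Algorithm 1 can be executed directly. There are at most $Kn^2$ splits of non-zero pieces, and each is found by solving $n^2+1$ linear programs. Step 3 takes polynomially many operations on numbers with $O(n^2+b+K\log n)$ bits. The total time is $O((nb)^{\gamma_0})$ for an absolute integer $\gamma_0\ge6$. Only the implied constant depends on $\gamma$, because $\gamma$ enters only through $\log N=\gamma\log n$. Fix $\gamma=\gamma_0+7$.

**The fast algorithm.** Peel $P^*$, and take the support of the remainder as its model. Store on it the $R+K$ functionals given by the matrices of the seed, and reduce it. Then perform step 2 on reduced models. For each piece, do the following.

1. Form the functional (3) from the stored ones.
2. Clear the denominator and apply Lemma A.4 to obtain $x$.
3. Restrict the model to the supports of $x$ and of $\beta-x$.
4. Reduce both results, recording the rules applied. Surviving vertices and edges keep their names.

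If a tie is reported, or if some final model is not a single edge, stop and run the slow algorithm, storing its permutations explicitly. This happens only when the seed is not good.

Otherwise all maximizers were unique, so the computed splits are those of Definition 2.3. Each final piece has $r(B)=1$, so it is a multiple of a permutation matrix, and step 3 leaves it unchanged. Its coefficient is its mass.

**Cost.** The rules never increase $\sum_e|w_e|$. Fewer than $n$ rules are applied along a path from the root, since each removes two vertices. All stored functionals therefore have integer coefficients bounded by $n^{O(1)}$.

By (4) and Lemma A.3, the reduced models on one level have at most $6m$ edges in total. By Lemmas A.3 and A.4, the level costs $m^{1+o(1)}(b+\log n)^{O(1)}$. There are $O(\log^2n)$ levels, and $n\le m$. So the fast algorithm finishes or stops within time $m^{1+o(1)}b^{O(1)}$. By Lemma A.2, the slow algorithm adds
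$$O\big(Kn^{6-\gamma}(nb)^{\gamma_0}\big)=O(b^{\gamma_0})$$
to the expected time.

**Retrieving a permutation.** Start from the single edge of a final model, which is a perfect matching of that model. Walk up to the root, undoing the recorded rules in reverse order and storing the matching edge at each vertex.

To undo Rule 1, add the deleted edge. To undo Rule 2, replace $e$ by $e_1$ and $e_3$ if $e$ is in the matching, and add $e_2$ otherwise. These are the correspondences of Appendix A.3 at mass 1, so the result is the required permutation. There are $n-1$ rules to undo, each in constant time. The total time is $O(n+K)=O(n)$. ∎

### A.6 Optimality and properties of the extension

*Proof of Claim 2.7.* The first statement is the dimension count used in [14]. Matrices that have a decomposition with at most $(n-1)^2$ terms lie in finitely many polytopes of dimension less than $\dim\mathcal D_n=(n-1)^2$.

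For the second statement, let $n=2k+1$ and use blocks of sizes $k,k,1$:
$$A=\begin{pmatrix}k^{-2}\mathbf 1\mathbf 1^{T}&(1-k^{-1})I&0\\(1-k^{-1})I&0&k^{-1}\mathbf 1\\0&k^{-1}\mathbf 1^{T}&0\end{pmatrix}.$$
In any $P\in\mathcal P(A)$, the last row takes one middle column. The other $k-1$ middle columns take $k-1$ of the top rows. So $P$ uses exactly one entry of the upper-left block, and covering that block requires $k^2$ permutations. For even $n$, append a $1\times1$ diagonal block. ∎

*Proof of Property 1.* Lipschitz continuity and a.e. differentiability follow from Theorem 2.6(i). A permutation matrix is an extreme point of $\mathcal D_n$, so $F(P)=f(P)$. The displayed inequalities hold because $F(A)$ is an average of $f$ over the terms. If $P^*\in\mathcal P(A)$, step 1 gives $P^*$ a positive coefficient. ∎

*Proof of Property 2.* If the slow algorithm was used, find $G$ by Gaussian elimination, which is possible by Theorem 2.6(iv). This costs $O(n^6)$ operations and adds $O(1)$ in expectation.

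Otherwise we work upward through the tree. For each model $(H,\Phi)$ we find $g\in\mathbb R^{E(H)}$ such that $\langle g,\Phi^{-1}(P)\rangle=f(P)$ for every term $P$ descending from it. At a leaf, put $f(P)$ on the only edge. When undoing Rule 1, give the restored edge the value $0$. When undoing Rule 2, give $e_1$ the value $g_e$, and give $e_2$ and $e_3$ the value $0$.

At a split with two non-zero children, we now have vectors $g^+$ and $g^-$ on their supports $E^+,E^-\subseteq E(H)$. By Lemma A.1(b), $W=E^+\cap E^-$ is a forest with a component whose sides are unequal. Traverse the forest to find vertex values $y$ with
$$y_u+y_v=g^+_e-g^-_e\qquad\text{for every edge }e=uv\text{ of }W.$$
Adding a constant on the rows of the unequal component, and subtracting it on the columns, preserves these equations. Choose the constant so that $\sum_vy_v=0$.

Define $g_e=g^+_e$ on $E^+$, and $g_e=g^-_e+y_u+y_v$ for $e=uv$ in $E^-$. The two definitions agree on $W$. The value of a perfect matching inside $E^-$ changes by $\sum_vy_v=0$, so $g$ has the required property.

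If step 1 gave a positive coefficient, merge the term $P^*$ in the same way, starting with the value $f(P^*)$ on one of its edges and $0$ on the others. Here the overlap is a proper subset of the matching $P^*$, so it is a forest with an isolated vertex. Each level takes $O(m)$ operations, for a total of $O(m\log^2n)$.

Finally, let $M=(n-1)^2+1$. By continuity, the $M$ positive coefficients stay positive near $A$. By Theorem 2.6(iv), no other coefficient can become positive there. Hence $F(A')=\sum_P\alpha_P(A')\langle G,P\rangle=\langle G,A'\rangle$ near $A$. ∎

### A.7 The score-induced decomposition

*Proof of Theorem 2.8.* Shifting all entries of $S$ by a constant, or scaling them by a positive constant, preserves the order of the permutations. So we may assume they lie in $[0,1]$. Put $h=2^{-R}$, so that $1/(2n)<h\le1/n$.

We maintain the remainder $B$, a matching in $E(B)$, and potentials $u_i$ on the rows and $v_j$ on the columns. The *slack* of an edge $(i,j)$ is $u_i+v_j-S(i,j)$. The invariant is that slacks are non-negative on $E(B)$ and zero on the matching. Initially $B=A$, the matching is empty, $u=\mathbf 1$ and $v=0$.

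Whenever the matching is perfect, its score equals $\sum_iu_i+\sum_jv_j$. By the invariant, this is the largest score in $\mathcal P(B)$. We peel this permutation and remove from the matching the edges that have left $E(B)$. By Theorem 2.1, these peelings form the $S$-induced decomposition. They cost $O(n^3)$ in total.

**One step.** If $B\ne0$ and the matching is not perfect, choose an unmatched row $i_0$. Direct the matching edges from columns to rows, and the other edges of $E(B)$ from rows to columns. Use slacks as lengths, and let $d$ be the distance from $i_0$.

Let $D$ be the smaller of $h$ and the distance to the nearest unmatched column, and put $\bar d=\min(d,D)$. Update
$$u_i\leftarrow u_i-D+\bar d(i),\qquad v_j\leftarrow v_j+D-\bar d(j).$$
If an unmatched column is at distance $D$, augment along a shortest path to it.

The slack of $(i,j)$ changes by $\bar d(i)-\bar d(j)$, which is at most $h$ in absolute value. It stays non-negative by the triangle inequality. It stays zero on the old matching, where $d(i)=d(j)$, and it becomes zero on the augmenting path. So the invariant is preserved. Edges of slack greater than $h$ do not affect the step.

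**The number of steps.** A step lowers $\sum_iu_i+\sum_jv_j$ by exactly $D$. Indeed, the changes cancel on matched pairs, and $i_0$ is the only unmatched vertex whose potential can change. The sum starts at $n$. It stays non-negative, since it bounds the score of any member of $\mathcal P(B)$ from above.

So the values of $D$ total at most $n$, and all potentials stay in $[-n,n]$. A step without augmentation has $D=h$, so there are at most $2n^2$ such steps. The matching is empty at the start and at the end, and it shrinks only when edges leave $E(B)$. Hence there are at most $n^2$ augmentations, and at most $3n^2$ steps in all.

**Finding the edges of small slack.** We keep lists $E_0,\dots,E_R$, where $E_R$ holds all $n^2$ positions. Number the steps $\tau=0,1,\dots$. Before step $\tau$, go through $\ell=R-1,\dots,0$, and rebuild $E_\ell$ if $2^\ell$ divides $\tau$. To rebuild it, scan $E_{\ell+1}$ and keep the edges of $E(B)$ with slack at most $2^\ell h$.

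A rebuilt list contains *all* edges of $E(B)$ with slack at most $2^\ell h$. This is clear for $\ell=R-1$. For smaller $\ell$, the list $E_{\ell+1}$ was rebuilt either $0$ or $2^\ell$ steps ago. An edge that qualifies now was in the support then, and its slack was at most $2^{\ell+1}h$. By induction it lies in $E_{\ell+1}$.

Each step can therefore run Dijkstra's algorithm on $E_0$, in $O(|E_0|+n\log n)$ operations [5]. The list $E_\ell$ is rebuilt $O(n^2/2^\ell)$ times. If $m_\ell$ is the largest size that $E_\ell$ ever has, the total cost is
$$O\Big(n^3\log n+n^2\sum_{\ell=0}^R2^{-\ell}m_\ell\Big).\tag{6}$$
Since $m_\ell\le n^2$, this is $O(n^4)$.

**Random scores.** Fix $\ell<R$ and vectors $\hat u,\hat v\in[-n,n]^n$ whose coordinates are multiples of $h$. Let $Z$ count the positions with $|\hat u_i+\hat v_j-S(i,j)|\le2^{\ell+1}h$. Then $Z$ is a sum of independent indicators with mean $\mu\le4\phi2^\ell n$. Since $\mathbb E\,e^Z\le e^{(e-1)\mu}\le e^{2\mu}$, Markov's inequality gives
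$$\Pr\big[Z\ge8\phi2^\ell n+x\big]\le e^{-x}.$$
There are at most $R(5n^2)^{2n}$ choices of $(\ell,\hat u,\hat v)$. Take $x=\ln\big(R(5n^2)^{2n}n^n\big)=O(n\log n)$. With probability at least $1-n^{-n}$, every choice has $Z<8\phi2^\ell n+x$. This event depends only on $S$.

Assume it holds, and consider any rebuild of $E_\ell$ on any input. Round the current potentials to the nearest multiples of $h$. This changes each slack by at most $h$, so every edge placed in $E_\ell$ is counted by the corresponding $Z$. Thus $m_\ell=O(\phi2^\ell n+n\log n)$. The same bound holds for $m_R=n^2$, because $\phi\ge1$. Substituting into (6) gives $O(\phi n^3\log n)$. ∎
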